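\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\stitle}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}[1]{\mathbf{1}_{#1}}
\newcommand{\EL}{E_{\mathsf{L}^1}}
\newcommand{\score}{\mathsf{score}}
\newcommand{\Sk}{\mathsf{Sketch}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}

\title{High-dimensional Range Counting under Interactive\\ Metric-based Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metric-based local differential privacy protects nearby values more strongly than distant ones. Xiang, Ding, He and Zhou showed that under the metric $\eps\|x-x'\|_1$ on $[m]^D$, range queries can be answered with an error that does not depend on the domain size $m$. Their mechanism needs a number of data owners exponential in the dimension $D$. The best bound we know from published work, for fixed privacy and accuracy, is $\exp(O(D^{1/3}))$, even when $m=2$.

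We show that with interaction a quasi-polynomial number of owners is enough. Let $1/D\le\eps\le\ln D$ and $2^{-D}\le\alpha\le1/2$. Under the same metric, and for every $m$, our protocol answers all range queries simultaneously with error $\alpha n$ once the number of owners $n$ reaches
\[
D^{\,O(\eps^{-1}\log D\,\log(1/\alpha))}.
\]
It uses $O(D\log(D/\alpha))$ rounds and each owner reports at most once. Its running time is exponential. We also show that every protocol in which owners report at most once needs $D^{\Omega(\log(1/\alpha))}$ owners, provided $D$ is large, $\eps\le(\ln D)/16$ and $2^{-\sqrt D}\le\alpha\le1/32$. For constant $\eps$ the two exponents differ by a factor $O(\log D)$. When $\eps$ is a small constant multiple of $\ln D$ they agree up to a constant factor.
\end{abstract}

\section{Introduction}

In local differential privacy (LDP) \cite{klnrs}, each data owner randomizes her record before a data collector sees it, so nobody has to be trusted with the raw data. The price is that accurate statistics need many owners. For range counting, which asks how many records satisfy an interval condition on each attribute, the price grows with both the size $m$ of each attribute's domain and the number $D$ of attributes \cite{cks,wang}.

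Metric-LDP \cite{alvim} relaxes the guarantee by letting two records become easier to distinguish as they move apart. Xiang, Ding, He and Zhou \cite{xdhz} asked how much utility this buys. For the $\mathsf{L}^1$ metric they removed the dependence on $m$ altogether. Their error is still exponential in $D$, which leaves open whether the relaxation can also make high-dimensional data tractable.

We show that, as far as the number of owners is concerned, it largely can, provided the collector may choose the encoding for later owners after seeing earlier reports. For fixed privacy and accuracy, $\exp(O(\log^2D))$ owners suffice for all range queries at once, and the independence of $m$ is kept. Each owner has exactly the guarantee of \cite{xdhz}. No assumption is made on the data.

The idea is as follows. A record lies in a range exactly when the number $k$ of conditions it violates is zero. Randomly flipped bits give unbiased estimates of low-degree polynomials in $k$, but no such polynomial separates $0$ from all of $1,\dots,D$. Low degree becomes sufficient once $k$ is known roughly. Metric-LDP allows an owner to treat her own attributes as a small database, and to publish a sketch that gives $k$ roughly for most ranges in any prescribed list. By estimating both an upper and a lower bound on each count, the collector can tell which ranges have been answered well. She removes those from the list and repeats with new owners.

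\subsection{Preliminaries}

There are $n$ data owners, and owner $i$ holds a value $x_i\in[m]^D$, where $m,D\ge2$. We write $x[d]$ for the $d$th coordinate of $x$, and $d_H(x,x')$ for the number of coordinates in which $x$ and $x'$ differ.

\begin{definition}[Metric-LDP \cite{andres,alvim}]
Let $E$ be a metric on the domain. A randomized algorithm $\cA$ is $E$-LDP if $\Pr[\cA(x)\in O]\le e^{E(x,x')}\Pr[\cA(x')\in O]$ for all values $x,x'$ and all sets $O$ of outputs.
\end{definition}

As in \cite{xdhz}, we use $\EL(x,x')=\eps\|x-x'\|_1$. Standard $\eps$-LDP is the case in which all distinct values are at distance $\eps$.

\begin{definition}[Interactive protocol]\label{def:protocol}
An $E$-LDP protocol proceeds in rounds. In each round the collector selects some owners who have not yet reported, and an $E$-LDP algorithm for each of them. These choices may depend on earlier reports and on the collector's randomness. Each selected owner runs her algorithm on her value and reports the output.
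\end{definition}

Such protocols are usually called sequentially interactive. Since an owner reports at most once, the whole transcript is $E$-LDP as a function of her value.

\subsection{Problem Statement and Our Main Results}

A range is a set $R=[l_1,r_1]\times\dots\times[l_D,r_D]\subseteq[m]^D$, and its count is $c(R)=\sum_i\one{x_i\in R}$. From a single transcript, the collector must produce an estimate $\hat c(R)$ for every range. We call a protocol \emph{$\alpha$-accurate} if, on every dataset,
\[
\Ex\Big[\max_R\,(\hat c(R)-c(R))^2\Big]\le(\alpha n)^2 .
\]
Accuracy for another family of sets is defined in the same way. We ask how large $n$ has to be.

\stitle{All range queries (Sections~\ref{sec:tools} and~\ref{sec:range}).} Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $1/D\le\eps\le\ln D$ and $2^{-D}\le\alpha\le1/2$. For every $m$ and every
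\[
n\ \ge\ D^{\,C\eps^{-1}\ln D\,\ln(1/\alpha)}
\]
there is an $\alpha$-accurate $\EL$-LDP protocol with $O(D\log(D/\alpha))$ rounds.
\end{theorem}

The protocol is not computationally efficient. Theorem~\ref{thm:width} gives a more general bound, in which the number of attributes that a query constrains takes the place of $D$.

\stitle{Lower bound (Section~\ref{sec:lower}).} For large $D$, $\eps\le(\ln D)/16$ and $2^{-\sqrt D}\le\alpha\le1/32$, every $\alpha$-accurate protocol in the sense of Definition~\ref{def:protocol} needs $n\ge D^{\Omega(\log(1/\alpha))}$, however many rounds it uses. So no bound polynomial in both $D$ and $1/\alpha$ is possible. If $\eps=\delta\ln D$ for a fixed $\delta\in(0,1/16]$, then in this range of $\alpha$ the number of owners needed is $D^{\Theta(\log(1/\alpha))}$, with constants depending on $\delta$.

\stitle{Other tasks (Section~\ref{sec:ext}).} The method also handles categorical attributes, with a bound that then depends on $m$. The answers of Theorem~\ref{thm:main} can be used to evaluate product kernels and to fit decision trees.

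\section{Related Work: Privacy Notions and Counting Primitives}

\stitle{Relaxed privacy notions.} Privacy with respect to a metric was introduced in \cite{broadening,andres} and studied for local statistics in \cite{alvim}. Blowfish privacy \cite{blowfish} is closely related. Ghazi, Kumar, Manurangsi and Steinke \cite{granular} study the Hamming metric, or per-attribute privacy, with a trusted curator.

\stitle{Ranges and marginals under LDP.} The hierarchical mechanisms of \cite{cks,wang} have an error factor $(\log m)^{O(D)}$. When $m=2$, ranges are conjunctions, and answering them all means releasing all marginals. Under $\eps$-LDP with small constant $\eps$ and $\alpha$, one round needs $\exp(\Omega(\sqrt D))$ owners \cite{enu}. With interaction, $\eps$-LDP can simulate statistical queries \cite{klnrs}, and releasing conjunctions reduces to learning them agnostically \cite{ghru}. The statistical query learner of Diakonikolas, Kane and Ren \cite{dkr} then gives $\exp(\tilde O(D^{1/3}))$ owners. Our lower bound adapts the quasi-polynomial statistical query lower bound of Feldman \cite{feldman}, by placing a hard instance on a set of small diameter.

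\stitle{Population recovery.} For $m=2$, the encoder of \cite{xdhz} amounts to flipping each attribute independently. Estimating the probability of a string from such samples takes $\exp(\Theta(D^{1/3}))$ samples, for a fixed noise rate and a small fixed error \cite{dos,psw}. Applying that estimator to the constrained attributes and taking medians answers all conjunctions. So better post-processing improves on \cite{xdhz}, but it cannot reach Theorem~\ref{thm:main}.

\stitle{Sources of our tools.} Our sketch has a multiplicative error together with a small additive one. Ghazi et al.\ \cite{prem} obtained guarantees of this kind for query release by a curator, with polylogarithmic additive error under approximate privacy. We need pure privacy and an exponential moment bound over a distribution of queries, and we prove these directly. The sketch is an exponential mechanism \cite{mt}. Its doubling and halving steps are those of Winnow \cite{winnow}, and its use of a stationary distribution follows the reduction from swap regret to external regret \cite{bm}. Polynomials were used to release marginals in \cite{tuv}. Pairs of upper and lower polynomials come from pseudorandomness \cite{bazzi}, and serve as certificates in testable learning \cite{gkk}. Shifting weight to poorly answered queries is the idea of boosting for queries \cite{drv}.

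\section{Private Sketches and Two-sided Bounds}\label{sec:tools}

This section concerns a single owner, who holds $y\in\Sigma^D$ for a finite alphabet $\Sigma$. Let $\Omega=[D]\times\Sigma$, and let $\bw_y\in\{0,1\}^\Omega$ have ones exactly at the positions $(d,y[d])$. A \emph{test} is a set $S\subseteq\Omega$ of forbidden attribute values. The number of violations is
\[
k_S(y)=\sum_{a\in S}\bw_y[a].
\]

\subsection{A Sketch with a Stationary Prior}

Fix an integer $J\ge1$, a number $\gamma\in(0,1]$, and a public distribution $\rho$ on tests of size at most $2^J$. The sketch is a vector $\bv$ in the finite set $V=\{1,\frac12,\dots,2^{-J}\}^\Omega$. We write $\bv(S)=\sum_{a\in S}\bv[a]$, and read $\bv$ as predicting that $k_S(y)$ lies between $\bv(S)/2$ and $\bv(S)$.

\stitle{The prior.} For a test $S$, define maps $\Phi_S^+,\Phi_S^-:V\to V$ that leave the positions outside $S$ unchanged and set
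\[
(\Phi_S^+\bv)[a]=\min\{2\bv[a],1\},\qquad(\Phi_S^-\bv)[a]=\max\{\bv[a]/2,2^{-J}\}\qquad(a\in S).
\]
Consider the Markov chain on $V$ that draws $S\sim\rho$ and applies $\Phi_S^+$ or $\Phi_S^-$, each with probability $1/2$. Every finite Markov chain has a stationary distribution. Let $\pi$ be one, chosen by a fixed public rule. It does not depend on $y$.

\stitle{Encoding algorithm $\Sk_\rho(y)$.} Output $\bv\in V$ with probability $\pi(\bv)e^{\gamma\,\score(y,\bv)}/Z(y)$, where $Z(y)$ is the normalizing constant and
\[
\score(y,\bv)=\sum_{a\in\Omega}\big(\bw_y[a]\log_2\bv[a]-\bv[a]\big).
\]

\begin{proposition}\label{prop:sketch}
$\Sk_\rho$ is $E$-LDP for $E=2\gamma J\,d_H$.
\end{proposition}
\begin{proof}
Changing one coordinate of $y$ replaces one term $\log_2\bv[a]\in[-J,0]$ of the score by another. Hence $e^{\gamma\,\score(y,\bv)}$ and $Z(y)$ each change by a factor of at most $e^{\gamma J}$.
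\end{proof}

Let $\Delta(k,h)=\max\{0,\,k-h,\,h/2-k\}$ be the distance from $k$ to the interval $[h/2,h]$.

\begin{lemma}[Accuracy of the sketch]\label{lem:sketch}
For every $y\in\Sigma^D$, if $S\sim\rho$ and $\bv\sim\Sk_\rho(y)$ are independent, then
\[
\Ex\big[e^{\gamma\Delta(k_S(y),\,\bv(S))}\big]\le5 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:sketch}. Informally, if $\bv$ predicts $k_S(y)$ badly, then one of $\Phi_S^\pm\bv$ has a much higher score. A random step preserves the prior, so this cannot happen often for a $\bv$ that was already sampled according to its score.

\subsection{From a Rough Count to Two-sided Bounds}

Given a prediction $h$, we bound $\one{k=0}$ from both sides by polynomials of low degree. The bounds are valid whatever $h$ is. A bad prediction can only move them further apart.

\begin{lemma}[Two-sided bounds]\label{lem:poly}
Let $\gamma\in(0,1]$ and let $L\ge1$ be an integer. For every $h\ge0$ there are polynomials $g_h^-,g_h^+$ of degree at most $23L/\gamma$ such that, for every integer $k\ge0$,
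\begin{enumerate}
\item[(a)] $g_h^-(k)\le\one{k=0}\le g_h^+(k)$;
\item[(b)] $g_h^+(k)-g_h^-(k)\le2e^{-L}e^{\gamma\Delta(k,h)}$;
\item[(c)] $|g_h^\pm(k)|\le e^{\gamma k}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:poly}. The growth allowed in (b) is the quantity that Lemma~\ref{lem:sketch} controls, so the expected gap between the two bounds is at most $10e^{-L}$.

\section{High-dimensional Range Queries}\label{sec:range}

\stitle{Notations.} A range \emph{constrains} dimension $d$ if $[l_d,r_d]\ne[1,m]$. We treat all ranges that constrain at most $W$ dimensions, where $2\le W\le D$. Theorem~\ref{thm:main} is the case $W=D$. A \emph{box} is a set $I_1\times\dots\times I_D\subseteq\mathbb Z^D$ in which at most $W$ factors are finite intervals and the others equal $\mathbb Z$. A range becomes a box with the same count when its unconstrained factors are replaced by $\mathbb Z$.

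Assume $1/W\le\eps\le\ln W$ and $2^{-W}\le\alpha\le1/2$, and set
\begin{gather*}
\beta=\frac{\alpha}{10},\qquad L=\Big\lceil\ln\frac{20}{\beta}\Big\rceil,\qquad u=\Big\lceil\frac3\eps\ln\frac{2W}{\beta}\Big\rceil,\qquad\Sigma=\{-u,\dots,u\},\\
N=W(2u+1),\qquad J=\lceil\log_2N\rceil,\qquad\gamma=\frac{\eps}{6J},\qquad M=2\big(4N(1+6/\eps)\big)^{23L/\gamma}.
\end{gather*}
Since $\eps\le\ln W\le J$, we have $\gamma\le1$.

\stitle{Comparison to existing approaches.} Let $\kappa=(e^\eps+1)/(e^\eps-1)$. In the estimator of \cite{xdhz}, each owner contributes a product of $D$ independent factors. For a constrained dimension, the factor is $\kappa/2$ times the sum or difference of two flipped signs. If the owner is inside the range, this factor has mean $1$ and second moment $(1+\kappa^2)/2$. For a range that constrains every dimension and contains every owner, the variance is therefore exactly
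\[
n\Big(\Big(\frac{1+\kappa^2}{2}\Big)^D-1\Big).
\]
As $\eps\to0$ this agrees with the rate $n(2/\eps^2)^D$ reported there. It is exponential in $D$ for every fixed $\eps$, and it is $n\exp(\Theta(D^{1-\delta}))$ when $\eps=\delta\ln D$ for a fixed $\delta\in(0,1)$. (The bound in \cite[Theorem~3]{xdhz} would decrease with $D$ when $\kappa^2<2$, but its derivation omits the covariances between observations.) Table~\ref{tab:summary} compares the known bounds.

\begin{table}[ht]
\centering
\caption{Owners sufficient for all range queries, for fixed $\eps$ and $\alpha$}\label{tab:summary}
\begin{tabular}{lllll}
\toprule
Method & Privacy & Domain & Rounds & Owners\\
\midrule
Xiang et al.\ \cite{xdhz} & $\EL$-LDP & any $m$ & $1$ & $\exp(O(D))$\\
Population recovery \cite{dos,psw} & $\EL$-LDP & $m=2$ & $1$ & $\exp(O(D^{1/3}))$\\
Statistical queries \cite{dkr,ghru,klnrs} & $\eps$-LDP & $m=2$ & many & $\exp(\tilde O(D^{1/3}))$\\
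This work & $\EL$-LDP & any $m$ & $O(D\log D)$ & $\exp(O(\log^2D))$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{An Interactive Protocol under Metric-LDP}\label{sec:protocol}

\stitle{Encoding algorithm $\cA_\cU(x)$.} The algorithm is parameterized by a public, finite, nonempty set $\cU$ of boxes. For a box $R=I_1\times\dots\times I_D$ and a point $z\in\mathbb Z^D$, define the test
\[
S(R,z)=\{(d,t)\in[D]\times\Sigma:\ z[d]+t\notin I_d\}.
\]
It has at most $N\le2^J$ elements. An owner holding $x$ reports the triple $(z,\bv,\bb)$ computed as follows.
\begin{enumerate}
\item \emph{Coarse location.} Let $z=x+\xi$, where the coordinates of $\xi$ are independent integers with $\Pr[\xi[d]=t]\propto e^{-\eps|t|/3}$ (the geometric mechanism \cite{grs}). Let $y\in\Sigma^D$ be $x-z$ with each coordinate clipped to $[-u,u]$. The offset $y$ is not reported.
\item \emph{Sketch.} Let $\rho$ be the distribution of $S(R,z)$ for a uniformly random $R\in\cU$. Draw $\bv\sim\Sk_\rho(y)$.
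\item \emph{Flipped bits.} Obtain $\bb$ from $\bw_y$ by flipping each bit independently with probability $p=1/(1+e^{\eps/6})$.
\end{enumerate}

\begin{proposition}\label{prop:privacy}
$\cA_\cU$ is $\EL$-LDP, and so is the algorithm that reports only $z$.
\end{proposition}
\begin{proof}
Fix an output $(z,\bv,\bb)$ and two values $x,x'$. The probabilities of $z$ differ by a factor of at most $e^{\eps\|x-x'\|_1/3}$. Given $z$, both inputs use the same $\rho$, and their offsets satisfy $d_H(y,y')\le\|x-x'\|_1$. By Proposition~\ref{prop:sketch}, the probabilities of $\bv$ differ by a factor of at most $e^{\eps d_H(y,y')/3}$. The same holds for $\bb$, because $\bw_y$ and $\bw_{y'}$ differ in $2d_H(y,y')$ bits. Multiplying the three factors proves the claim.
\end{proof}

\stitle{Estimates from one report.} Put $\hat\bw[a]=(\bb[a]-p)/(1-2p)$. For a box $R$, let $S=S(R,z)$ and $h=\bv(S)$. Expand the polynomials of Lemma~\ref{lem:poly} as $g_h^\pm(k)=\sum_i\lambda_i^\pm\binom ki$. The collector computes
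\begin{equation}\label{eq:Y}
Y_R^\pm=\sum_i\lambda_i^\pm\sum_{A\subseteq S,\ |A|=i}\ \prod_{a\in A}\hat\bw[a].
\end{equation}
As in \cite{xdhz}, the estimate is built from products of flipped bits. Here each product has at most $23L/\gamma$ factors.

\stitle{The collector's algorithm.} Set
\begin{gather*}
K=\lceil W/\beta\rceil,\qquad n_0=\big\lceil7WK\ln(DK/\beta^2)\big\rceil,\qquad Q=(1+Dn_0^2)^W,\\
T=\lfloor\log_2Q\rfloor+1,\qquad n_1=\big\lceil2M^2\beta^{-2}\ln(4QT/\beta^2)\big\rceil,\qquad n_*=n_0+Tn_1 .
\end{gather*}
\begin{enumerate}
\item Draw $n_*$ indices independently and uniformly from $[n]$. If an index repeats, answer $0$ to every query and stop. Otherwise use the owners in the order drawn.
\item \emph{Round $0$.} The first $n_0$ owners report only $z$. Let $G_d$ be the set of their $d$th coordinates. Let $\cF$ be the set of boxes in which each finite factor $I_d$ has both endpoints in $G_d$. Then $|\cF|\le Q$. Initially all these boxes are \emph{open}: $\cU=\cF$.
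\item \emph{Rounds $1,\dots,T$}, as long as $\cU\neq\emptyset$. The next $n_1$ owners report using $\cA_\cU$. For each $R\in\cU$, let $\bar Y_R^\pm$ be the averages of \eqref{eq:Y} over these reports. If $\bar Y_R^+-\bar Y_R^-\le3\beta$, store the answer $n\bar Y_R^+$, clipped to $[0,n]$, and remove $R$ from $\cU$. Any box still open after round $T$ gets the answer $0$.
\item \emph{Answering a range $R$.} Shrink each constrained interval of $R$ to its largest subinterval with endpoints in $G_d$, and return the answer stored for the resulting box. If some constrained interval contains no point of $G_d$, return $0$.
\end{enumerate}
By Proposition~\ref{prop:privacy}, this is an $\EL$-LDP protocol.

\subsection{Analysis of the Protocol}

\stitle{Accuracy analysis.} We first describe what one report provides.

\begin{lemma}[One report]\label{lem:report}
Fix $x\in[m]^D$ and $\cU$, and compute $Y_R^\pm$ from $\cA_\cU(x)$. Then:
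\begin{enumerate}
\item[(i)] $|Y_R^\pm|\le M$ for every $R\in\cU$;
\item[(ii)] $\Ex[Y_R^-]-\beta\le\one{x\in R}\le\Ex[Y_R^+]+\beta$ for every $R\in\cU$;
\item[(iii)] the gaps $\Ex[Y_R^+-Y_R^-]$ are nonnegative, and their average over $R\in\cU$ is at most $\beta/2$.
\end{enumerate}
\end{lemma}

By (i), the collector can estimate both bounds for every open box, including boxes on which the sketch is poor. By (ii), a small gap certifies the answer. By (iii), at least half of the open boxes have a small gap. This leads to the following theorem.

\begin{theorem}\label{thm:width}
There is an absolute constant $C$ with the following property. Let $2\le W\le D$, $1/W\le\eps\le\ln W$ and $2^{-W}\le\alpha\le1/2$. If
\[
n\ \ge\ W^{\,C\eps^{-1}\ln W\,\ln(1/\alpha)}\,(\log_2D)^4,
\]
then for every $m$ the protocol is $\alpha$-accurate for the ranges that constrain at most $W$ dimensions. It uses $O(W\log(D/\alpha))$ rounds.
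\end{theorem}

Lemma~\ref{lem:report} and Theorem~\ref{thm:width} are proved in Appendices~\ref{app:report} and~\ref{app:width}. Taking $W=D$ and increasing $C$ gives Theorem~\ref{thm:main}. For fixed $\eps$ and $\alpha$, the theorem also shows that $D^{O(1)}$ owners suffice for all ranges that constrain up to $2^{\sqrt{\log D}}$ dimensions.

\stitle{Computational and communication cost.} The expected length of a report is polynomial in $D$ and $\log m$. The set $\cU$ is determined by the earlier reports, so the collector can convey it by publishing them. Computation is expensive on both sides. The collector tracks up to $Q$ boxes, and an owner samples from a distribution on $(J+1)^{D(2u+1)}$ vectors. We have not optimized the constants.

\subsection{A Lower Bound}\label{sec:lower}

The lower bound holds even if the error is required to be small only for each range separately.

\begin{theorem}\label{thm:lower}
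Let $\eps>0$, let $k$ be an integer with $1\le k\le D/2$, and let $\alpha\le2^{-k-4}$. Suppose that an $\EL$-LDP protocol, in the sense of Definition~\ref{def:protocol}, satisfies $\Ex[(\hat c(R)-c(R))^2]\le(\alpha n)^2$ for every range and every dataset of size $n$. Then
\[
n\ \ge\ 2^{-10}\Big(\frac{D}{8ke^{4\eps}}\Big)^k .
\]
In particular, if $D$ exceeds an absolute constant, $\eps\le(\ln D)/16$ and $2^{-\sqrt D}\le\alpha\le1/32$, then $n\ge D^{\log_2(1/\alpha)/30}$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The theorem also explains why we do not state our error in the form used in \cite{xdhz}. Suppose that squared error $\Lambda n$ were achievable for all $n$. Take $k=\lfloor D/(64e^{4\eps})\rfloor$, $\alpha=2^{-k-4}$ and $n=\lceil\Lambda/\alpha^2\rceil$. If $k\ge1$, we get $4^{k+4}\Lambda+1\ge2^{-10}8^k$. So for fixed $\eps$ and large $D$, we have $\Lambda\ge2^{\Omega(D)}$ even with interaction.

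\subsection{Extensions and Applications}\label{sec:ext}

\stitle{Categorical attributes.} When attribute values are unordered, the natural metric is $\eps\,d_H$, which gives a stronger guarantee than $\EL$. The natural queries are all product sets $A_1\times\dots\times A_D$ with $A_d\subseteq[m]$.

\begin{theorem}\label{thm:cat}
There is an absolute constant $C$ with the following property. Let $N=Dm$, $1/N\le\eps\le\ln N$ and $0<\alpha\le1/2$. If $n\ge N^{C\eps^{-1}\ln N\,\ln(1/\alpha)}$, then there is an $(\eps\,d_H)$-LDP protocol with at most $N+1$ rounds that is $\alpha$-accurate for all product sets.
\end{theorem}

The proof is in Appendix~\ref{app:cat}.

\stitle{Kernels and decision trees.} In the setting of Theorem~\ref{thm:main}, a query $\sum_j\theta_j\one{x\in R_j}$ can be answered by $\sum_j\theta_j\hat c(R_j)$. The error is at most $\sum_j|\theta_j|$ times the largest error on a range.

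For example, let $\phi_1,\dots,\phi_D:[m]\to[0,1]$ be unimodal. Then $\prod_d\phi_d(x[d])$ is the probability that $\phi_d(x[d])>t_d$ for all $d$, where the $t_d$ are independent and uniform in $[0,1]$. For fixed $t_d$ this event is a range or is empty. So all such kernels, including Gaussian kernels of every center and bandwidth, are answered simultaneously with accuracy $\alpha$.

As a second example, regard the last attribute as a binary label. The number of owners misclassified by a decision tree with threshold splits and at most $s$ leaves is a sum of at most $s$ range counts. Among such trees, the one with the smallest estimate misclassifies at most $2s\alpha n$ more owners than the best, in expectation. For fixed $\eps$, it follows that $\exp(O(\log^3D))$ owners suffice to fit trees of polynomial size to inverse polynomial excess error, on arbitrary data.

\section{Conclusion}

Under the $\mathsf{L}^1$ metric, with fixed privacy and accuracy, an interactive collector can answer all $D$-dimensional range queries from $\exp(O(\log^2D))$ owners, whatever the domain size. We leave three questions. For constant $\eps$, the exponents in Theorems~\ref{thm:main} and~\ref{thm:lower} differ by a factor of order $\log D$, and we do not know whether polynomially many owners suffice at constant accuracy. We do not know the smallest number of rounds that allows a quasi-polynomial bound. Finally, practical use would need a much faster way to sample the sketch and to maintain the open boxes.

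\appendix
\section{Missing Proofs}

\subsection{Proof for Lemma~\ref{lem:sketch}}\label{app:sketch}

Fix $y$, and write $k=k_S(y)$ and $h=\bv(S)$. We first show that for every $\bv\in V$ and every test with $|S|\le2^J$,
\begin{align}
\score(y,\Phi_S^+\bv)-\score(y,\bv)&\ge k-h,\label{eq:up}\\
\score(y,\Phi_S^-\bv)-\score(y,\bv)&\ge h/2-k-1/2.\label{eq:down}
\end{align}
Consider the term of the score at a position $a\in S$. Under $\Phi_S^+$ it changes by $\bw_y[a]-\bv[a]$ if $\bv[a]<1$. If $\bv[a]=1$ it changes by $0$, which is at least $\bw_y[a]-\bv[a]$. Summing over $S$ gives \eqref{eq:up}.

Under $\Phi_S^-$ the term changes by $\bv[a]/2-\bw_y[a]$ if $\bv[a]>2^{-J}$, and by $0$ if $\bv[a]=2^{-J}$. In both cases the change is at least $\bv[a]/2-\bw_y[a]-2^{-J-1}$. Summing over $S$ gives \eqref{eq:down}.

Now let $\Phi$ be a random step of the chain, independent of $\bv\sim\Sk_\rho(y)$. Then
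\[
\Ex\big[e^{\gamma(\score(y,\Phi\bv)-\score(y,\bv))}\big]
=\frac1{Z(y)}\sum_{\bv\in V}\pi(\bv)\,\Ex_\Phi\big[e^{\gamma\,\score(y,\Phi\bv)}\big]
=\frac1{Z(y)}\sum_{\bv'\in V}\pi(\bv')e^{\gamma\,\score(y,\bv')}=1,
\]
where the second equality is the stationarity of $\pi$. Each sign has probability $1/2$, so \eqref{eq:up} and \eqref{eq:down} give
\[
\Ex\big[e^{\gamma(k-h)}\big]+e^{-\gamma/2}\,\Ex\big[e^{\gamma(h/2-k)}\big]\le2 .
\]
Finally, $e^{\gamma\Delta(k,h)}\le1+e^{\gamma(k-h)}+e^{\gamma(h/2-k)}$. Its expectation is at most $1+2e^{1/2}<5$. \qed

\subsection{Proof for Lemma~\ref{lem:poly}}\label{app:poly}

Write $\Delta=\Delta(k,h)$.

\stitle{Case $h\ge8L/\gamma$.} Take $g_h^-=0$ and $g_h^+(k)=\big(1-\frac{4k}{3h}\big)^{2L}$. Property (a) and the degree bound are clear. The function $1-\frac{4k}{3h}$ maps $[h/2,h]$ onto $[-\frac13,\frac13]$, so
\[
\Big|1-\frac{4k}{3h}\Big|\le\frac13+\frac{4\Delta}{3h}\le\frac13e^{4\Delta/h}.
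\]
Hence $g_h^+(k)\le9^{-L}e^{8L\Delta/h}\le e^{-L}e^{\gamma\Delta}$, which gives (b). Since $|1-t|\le e^t$ for $t\ge0$, we also have $g_h^+(k)\le e^{8Lk/(3h)}\le e^{\gamma k}$, which gives (c).

\stitle{Case $h<8L/\gamma$.} We use Meixner polynomials \cite{kls}, and derive the facts we need. Let $q=e^{-\gamma}$ and $s\in\{1,2\}$. Define $p_j$ by the power series
\[
F(i,t)=(1-t/q)^{i}(1-t)^{-i-s}=\sum_{j\ge0}p_j(i)\,t^j .
\]
We have $F(i,t)=(1-t)^{-s}\exp\big(i\ln\frac{1-t/q}{1-t}\big)$, and the logarithm vanishes at $t=0$. So $p_j$ is a polynomial in $i$ of degree at most $j$. Setting $i=-s$ gives
\[
p_j(-s)=a_j,\qquad\text{where } a_j=(j+1)^{s-1}q^{-j}\text{ is the coefficient of }t^j\text{ in }(1-t/q)^{-s}.
\]
For $t,t'$ in a small disc around $0$, the following series converges uniformly:
\begin{align*}
\sum_{i\ge0}(i+1)^{s-1}q^iF(i,t)F(i,t')&=\big[(1-t)(1-t')-q(1-t/q)(1-t'/q)\big]^{-s}\\
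&=(1-q)^{-s}(1-tt'/q)^{-s}.
\end{align*}
Comparing coefficients gives
\begin{equation}\label{eq:orth}
\sum_{i\ge0}(i+1)^{s-1}q^i\,p_j(i)p_{j'}(i)=(1-q)^{-s}a_j\one{j=j'} .
\end{equation}
Let $\ell=\lceil(9L+1)/\gamma\rceil\le11L/\gamma$, and put
\[
A_s=\sum_{j=0}^{\ell}a_j,\qquad P_s(k)=\frac1{A_s}\sum_{j=0}^{\ell}p_j(k-s).
\]
Then $P_s(0)=1$. By \eqref{eq:orth},
\[
\sum_{k\ge s}(k-s+1)^{s-1}q^{k-s}P_s(k)^2=(1-q)^{-s}/A_s .
\]
At least $1/\gamma$ integers $j$ satisfy $9L/\gamma\le j\le\ell$, and each of them has $a_j\ge\gamma^{1-s}e^{9L}$. So $A_s\ge\gamma^{-s}e^{9L}$. Also $q/(1-q)=1/(e^\gamma-1)\le1/\gamma$. Bounding one term of the last sum by the whole sum, we obtain
\begin{equation}\label{eq:small}
(k-s+1)^{s-1}P_s(k)^2\le q^{-k}\Big(\frac{q}{1-q}\Big)^s\frac1{A_s}\le e^{\gamma k-9L}\qquad(k\ge s).
\end{equation}
Take $g_h^+(k)=P_1(k)^2$ and $g_h^-(k)=(1-k)P_2(k)^2$. Their degrees are at most $2\ell+1\le23L/\gamma$. Both equal $1$ at $k=0$, and $g_h^-(k)\le0\le g_h^+(k)$ for $k\ge1$. This gives (a).

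By \eqref{eq:small} and $g_h^-(1)=0$, we have $|g_h^\pm(k)|\le e^{\gamma k-9L}$ for all $k\ge1$. This gives (c). For (b), the gap is $0$ at $k=0$. For $k\ge1$ it is at most $2e^{\gamma k-9L}$, and $\gamma k\le\gamma\Delta+\gamma h\le\gamma\Delta+8L$. \qed

\subsection{Proof for Lemma~\ref{lem:report}}\label{app:report}

(i) By Newton's formula, $\lambda_i^\pm=\sum_{j\le i}(-1)^{i-j}\binom ijg_h^\pm(j)$. Lemma~\ref{lem:poly}(c) gives $|\lambda_i^\pm|\le(1+e^\gamma)^i\le4^i$. Also
\[
|\hat\bw[a]|\le\frac{1-p}{1-2p}=1+\frac1{e^{\eps/6}-1}\le1+\frac6\eps ,
\]
and $S$ has at most $N^i$ subsets of size $i$. So the $i$th term of \eqref{eq:Y} is at most $(4N(1+6/\eps))^i$ in absolute value. Summing over $i\le23L/\gamma$ gives $|Y_R^\pm|\le M$.

(ii) Condition on $z$ and $\bv$. This fixes $y$, $S$ and $h$. The variables $\hat\bw[a]$ are then independent with means $\bw_y[a]$, so the inner sum in \eqref{eq:Y} has mean $\binom{k_S(y)}{i}$. Therefore
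\begin{equation}\label{eq:cond}
\Ex[Y_R^\pm\mid z,\bv]=g^\pm_{\bv(S)}(k_S(y)).
\end{equation}
We have $k_S(y)=0$ exactly when $z+y\in R$. By Lemma~\ref{lem:poly}(a),
\[
\Ex[Y_R^-]\le\Pr[z+y\in R]\le\Ex[Y_R^+].
\]
The points $z+y$ and $x$ agree in dimension $d$ unless $|\xi[d]|>u$, which has probability at most $2e^{-\eps u/3}\le\beta/W$. Membership in $R$ depends on at most $W$ dimensions. Hence $\Pr[z+y\in R]$ is within $\beta$ of $\one{x\in R}$.

(iii) The gaps are nonnegative by the last display. Condition on $z$, and let $R$ be uniform in $\cU$ and independent of the report. Then $S(R,z)$ has the distribution $\rho$ used in the sketch, and is independent of $\bv$. By \eqref{eq:cond}, Lemma~\ref{lem:poly}(b) and Lemma~\ref{lem:sketch}, the expected gap is at most $2e^{-L}\cdot5\le\beta/2$. Averaging over $z$ finishes the proof. \qed

\subsection{Proof for Theorem~\ref{thm:width}}\label{app:width}

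Let $\mu$ be the empirical distribution of the dataset, so that $c(R)=n\mu(R)$, and let $\mu_d$ be its $d$th marginal. We show that the protocol is $\alpha$-accurate whenever $n\ge n_*^2/\beta^2$, and then bound $n_*$.

\stitle{Sampling.} An index repeats with probability at most $n_*^2/n\le\beta^2$. Otherwise the protocol coincides with an idealized process that ignores repetitions and uses fresh randomness for every report. We analyze that process. In it, the values of the selected owners are independent samples from $\mu$.

\stitle{The grid.} We claim that with probability at least $1-\beta^2$, for every $d$, every interval $I\subseteq\mathbb Z$ disjoint from $G_d$ has $\mu_d(I)\le2/K$.

Fix $d$. Represent the $d$th coordinate of a sample as $\psi(U)$, where $\psi$ is the quantile function of $\mu_d$ and $U$ is uniform in $(0,1)$. Split $(0,1)$ into $K$ equal cells. Say that an owner of round $0$ \emph{marks} a cell if her $U$ lies in it and her noise $\xi[d]$ is zero. We have $\Pr[\xi[d]=0]=\tanh(\eps/6)\ge1/(7W)$. So a given cell is left unmarked with probability at most $e^{-n_0/(7WK)}\le\beta^2/(DK)$. The set $\psi^{-1}(I)$ is an interval of length $\mu_d(I)$. If this length exceeds $2/K$, the interval contains a whole cell, and an owner who marks that cell puts a point of $G_d$ in $I$. A union bound over the $DK$ cells proves the claim.

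Assume that the claim holds. Shrinking a range removes at most two intervals disjoint from $G_d$ in each of at most $W$ dimensions. This lowers its $\mu$-measure by at most $4W/K\le4\beta$. If some constrained interval contains no grid point, the range has measure at most $2/K\le4\beta$.

\stitle{One round.} Condition on everything before one of the rounds $1,\dots,T$. This fixes $\cU$, and the $n_1$ reports of the round are independent and identically distributed. Let $\Gamma_R^\pm=\Ex[Y_R^\pm]$, where now $x\sim\mu$. By Lemma~\ref{lem:report}(i) and Hoeffding's inequality, for each $R\in\cU$ and each sign,
\[
\Pr\big[|\bar Y_R^\pm-\Gamma_R^\pm|>\beta\big]\le2e^{-n_1\beta^2/(2M^2)}\le\frac{\beta^2}{2QT}.
\]
So with probability at least $1-\beta^2$, all averages in all rounds are within $\beta$ of their means. Assume this as well.

Averaging Lemma~\ref{lem:report}(ii) over $x\sim\mu$ gives $\bar Y_R^--2\beta\le\mu(R)\le\bar Y_R^++2\beta$. If $R$ is removed in this round, then $\bar Y_R^-\ge\bar Y_R^+-3\beta$, and so $|\bar Y_R^+-\mu(R)|\le5\beta$. Clipping does not increase this error.

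Averaging Lemma~\ref{lem:report}(iii) over $x\sim\mu$ and applying Markov's inequality shows that at least half of the boxes in $\cU$ have $\Gamma_R^+-\Gamma_R^-\le\beta$. These have $\bar Y_R^+-\bar Y_R^-\le3\beta$ and are removed. Since $2^T>Q$, no box is open after round $T$.

\stitle{Total error.} Outside an event of probability at most $3\beta^2$, every range is answered within $(5\beta+4\beta)n$. The error is always at most $n$. Hence
\[
\Ex\Big[\max_R\,(\hat c(R)-c(R))^2\Big]\le(81+3)\beta^2n^2\le(\alpha n)^2 .
\]

\stitle{Number of owners and rounds.} From $\eps\ge1/W$ and $\alpha\ge2^{-W}$ we get $u=O(W^2)$, $N=O(W^3)$ and $J=O(\log W)$. Also $L=O(\log(1/\alpha))$. Therefore
\[
\ln M=O\big(\eps^{-1}\ln^2W\,\ln(1/\alpha)\big).
\]
Next, $n_0\le(W/\alpha)^{O(1)}\log_2D$, so both $T$ and $\ln Q$ are $O(W\log(D/\alpha))$. It follows that
\[
n_*^2/\beta^2\le M^4\,(W/\alpha)^{O(1)}\,(\log_2D)^4 .
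\]
Since $\eps\le\ln W$, $W\ge2$ and $\alpha\le1/2$, we also have $\ln(W/\alpha)=O(\eps^{-1}\ln^2W\ln(1/\alpha))$. This gives the stated bound on $n$. The number of rounds is at most $T+1$. \qed

\subsection{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

\stitle{The distributions.} We use two adjacent values of each attribute and call them $0$ and $1$. Let $b=2^r$ be the largest power of two that is at most $D/k$. Then $b\ge2$ and $b-1\ge D/(4k)$. Choose $k$ disjoint blocks of $b$ dimensions, each indexed by $\mathbb F_2^r$. For $t=(t_1,\dots,t_k)\in(\mathbb F_2^r)^k$, let $x_t$ have a $1$ at position $t_j$ of block $j$ for each $j$, and $0$ elsewhere. Any two such points are at $\mathsf{L}^1$ distance at most $2k$. Let $\nu_0$ be the uniform distribution on them.

For each of the $(b-1)^k$ tuples $\sigma=(\sigma_1,\dots,\sigma_k)$ of nonzero vectors in $\mathbb F_2^r$, put
\[
\chi_\sigma(x_t)=(-1)^{\sum_j\sigma_j\cdot t_j},\qquad\nu_\sigma=(1+\chi_\sigma)\,\nu_0 .
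\]
The functions $\chi_\sigma$ are orthonormal and have mean zero under $\nu_0$. Let $R_\sigma$ be the range that requires a $0$ at position $a$ of block $j$ whenever $\sigma_j\cdot a=1$. Then $x_t\in R_\sigma$ exactly when $\sigma_j\cdot t_j=0$ for all $j$. Hence $\nu_0(R_\sigma)=2^{-k}$ and $\nu_\sigma(R_\sigma)=2\cdot2^{-k}$.

\stitle{An accurate protocol distinguishes them.} Run the protocol independently on $B=2^{k+10}$ datasets of size $n$. Let $\mathbb P_0$ and $\mathbb P_\sigma$ be the laws of the joint transcript, including the collector's randomness, when all values are drawn independently from $\nu_0$ and from $\nu_\sigma$ respectively.

Average the $B$ estimates $\hat c(R_\sigma)/n$. By convexity, this average has root mean squared error at most $\alpha\le2^{-k}/16$ with respect to the fraction of all $Bn$ values that lie in $R_\sigma$. Under either law, that fraction has standard deviation at most $\sqrt{2^{1-k}/B}\le2^{-k}/16$. So the average is within $2^{-k}/8$ of the probability of $R_\sigma$, in root mean square. By Markov's inequality, comparing it with $\frac32\cdot2^{-k}$ identifies the law with error probability at most $1/16$. The total variation distance is therefore at least $7/8$, and Pinsker's inequality gives
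\begin{equation}\label{eq:kl}
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\sigma)\ge1\qquad\text{for every }\sigma .
\end{equation}

\stitle{One report carries little information.} Let $\cA$ be any $\EL$-LDP algorithm, and let $\mathbb Q_0,\mathbb Q_\sigma$ be its output laws on inputs from $\nu_0,\nu_\sigma$. Let $f_o(x_t)$ be the density of $\cA(x_t)$ with respect to $\mathbb Q_0$ at the output $o$. For almost every $o$, we have $\Ex_{\nu_0}[f_o]=1$, and privacy gives $e^{-2k\eps}\le f_o\le e^{2k\eps}$.

Put $\hat f_o(\sigma)=\Ex_{\nu_0}[f_o\chi_\sigma]$. The density of $\mathbb Q_\sigma$ with respect to $\mathbb Q_0$ is $1+\hat f_o(\sigma)=\Ex_{\nu_\sigma}[f_o]\ge e^{-2k\eps}$. Bounding the KL divergence by the $\chi^2$ divergence,
\[
\mathrm{KL}(\mathbb Q_0\,\|\,\mathbb Q_\sigma)\le\Ex_{o\sim\mathbb Q_0}\Big[\frac{\hat f_o(\sigma)^2}{1+\hat f_o(\sigma)}\Big]\le e^{2k\eps}\,\Ex_{o\sim\mathbb Q_0}\big[\hat f_o(\sigma)^2\big].
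\]
By Bessel's inequality, $\sum_\sigma\hat f_o(\sigma)^2\le\Ex_{\nu_0}[f_o^2]\le e^{2k\eps}$. Hence $\sum_\sigma\mathrm{KL}(\mathbb Q_0\,\|\,\mathbb Q_\sigma)\le e^{4k\eps}$.

\stitle{Combining the bounds.} The transcript contains at most $Bn$ reports. Each comes from a new owner, whose value is independent of the transcript so far. In the chain rule for $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\sigma)$, the history is distributed according to $\mathbb P_0$ for every $\sigma$. We may therefore sum over $\sigma$ inside each expectation, and obtain $\sum_\sigma\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\sigma)\le Bn\,e^{4k\eps}$. With \eqref{eq:kl} this gives $(b-1)^k\le2^{k+10}ne^{4k\eps}$, which proves the first claim.

For the second claim, take $k=\lfloor\log_2(1/\alpha)\rfloor-4$. Then $1\le k\le\sqrt D$ and $k\ge\log_2(1/\alpha)/6$. Since $e^{4\eps}\le D^{1/4}$, we get $n\ge2^{-10}(D^{1/4}/8)^k$. This is at least $D^{k/5}$ once $D$ exceeds an absolute constant. \qed

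\subsection{Proof for Theorem~\ref{thm:cat}}\label{app:cat}

Use the protocol of Section~\ref{sec:protocol} without the coarse location and without round $0$. Take $\Sigma=[m]$ and $y=x$. Let $\cF$ be the family of all product sets, and give $A_1\times\dots\times A_D$ the test $\{(d,t):t\notin A_d\}$. Put $N=Dm$, $Q=2^N$ and $n_0=0$, and define $\beta,L,J,\gamma,M,T,n_1,n_*$ by the same formulas. Then $\gamma\le1$ and $T=N+1$.

As in the proof of Proposition~\ref{prop:privacy}, each of $\bv$ and $\bb$ is $(\eps\,d_H/3)$-LDP. The proof of Lemma~\ref{lem:report} applies unchanged, except that no clipping error arises. The paragraphs of Appendix~\ref{app:width} on sampling, one round and total error also apply unchanged, and no shrinking is needed. So the protocol is $\alpha$-accurate once $n\ge n_*^2/\beta^2$. Finally, $n_*^2/\beta^2\le M^4(N/\alpha)^{O(1)}$, and both $\ln M$ and $\ln(N/\alpha)$ are $O(\eps^{-1}\ln^2N\,\ln(1/\alpha))$. \qed

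\end{document}
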